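\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\corr}{\mathrm{corr}}

\title{Multi-View Causal Discovery by Cross-View Regression:\\ A Short Proof of Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlations between several views of one system can reveal causal directions even when the data are Gaussian. Heurtebise et al.\ state an identifiability theorem to this effect for linear acyclic models, which they derive from pairwise criteria and the recursive removal of root variables. We give a direct proof. When one view is regressed on another, a variable receives non-zero coefficients only from itself and its ancestors, and on the edges that generate the ordering the coefficient has just two terms. This yields a necessary and sufficient condition for identifiability from covariances. It also exposes a degenerate case in which the theorem, as printed, is false. We give a counterexample, and we prove the conclusion of the theorem for every model in which it holds.
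\end{abstract}

\section{Introduction}

Causal discovery asks for the directions and strengths of the effects among a set of variables, usually from passive observation. In a linear structural equation model (SEM), these are the entries of an adjacency matrix, and the first question is whether the distribution of the data determines that matrix. With Gaussian disturbances it generally does not. Identifiability is restored by assuming, for instance, \textit{non-Gaussianity} \citep{shimizu2006} or \textit{equal variances} \citep{peters2014}.

\citet{heurtebise2025} rely instead on \textit{paired views} that share a causal ordering. Their main theorem (Theorem~3 there) says that the ordering and all adjacency matrices are identifiable from second-order statistics (SOS) when the correlations across views are sufficiently diverse. Their proof follows an estimation algorithm through all of its steps.

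Here, we read the ordering directly from the matrices of regression between views. Our contributions are the following.
\begin{enumerate}
\item We give a \textit{short proof} of identifiability. It consists of one matrix product, the uniqueness of least squares, and a pair of linear equations (Appendices~\ref{app:regression}--\ref{app:diversity}). It needs no criterion of direction, no search for roots and no recursion.
\item We \textit{correct the statement}. The printed hypothesis admits a counterexample with three variables and three views. The theorem becomes true if one correlation in that hypothesis is replaced by a partial correlation. It is true as printed if, for example, the views have the same edges, or no disturbance has zero correlation between two views.
\item We show that our condition is \textit{necessary}, so that no case identifiable from SOS is lost. The same computation also settles identifiability from the full distribution.
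\end{enumerate}

\section{Background}

\paragraph{Ancestors and covering edges}
Let $\cG$ be a directed acyclic graph on $\{1,\dots,p\}$. We write $j\prec k$ if a directed path leads from $j$ to $k\neq j$, and $j\preceq k$ if $j\prec k$ or $j=k$. This is the \emph{partial ordering} of $\cG$. A \emph{causal ordering} is a total order that extends it, and is encoded by a permutation matrix $P$. An edge $j\to k$ is \emph{covering} if no $l$ satisfies $j\prec l\prec k$. The covering edges generate $\prec$, because a longest path between two nodes uses covering edges only.

\paragraph{Total effects}
Suppose that $B_{kj}\neq0$ only if $j\to k$ is an edge of $\cG$. The matrix $A=(I-B)^{-1}=I+B+\dots+B^{p-1}$ sums the weights of directed paths. Hence
\begin{equation}\label{eq:paths}
A_{kk}=1,\qquad A_{kj}=0\ \text{ unless } j\preceq k,\qquad A_{kj}=B_{kj}\ \text{ if } j\to k \text{ is covering.}
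\end{equation}

\section{The Multi-View Model}\label{sec:model}

\paragraph{Model definition}
The Linear Multi-View Acyclic Model (LiMVAM) of \citet{heurtebise2025} describes $m$ jointly observed vectors in $\R^p$ by
\begin{equation}\label{eq:model}
x^i=B^ix^i+e^i,\qquad\text{that is,}\qquad x^i=A^ie^i\ \text{ with }\ A^i=(I-B^i)^{-1}.
\end{equation}
An edge $j\to k$ is \emph{present} in view $i$ if $B^i_{kj}\neq0$, and \emph{absent} otherwise. From now on, $\cG$ is the graph of the edges present in at least one view.

\paragraph{Model assumptions}
The graph $\cG$ is acyclic, which means that the views share a causal ordering. The disturbances $e^i_j$ are centered, have finite standard deviations $\sigma^i_j>0$, and are independent within each view. Disturbances of different variables are uncorrelated across views as well, so that every $\Omega^{ii'}=\E[e^i(e^{i'})^\top]$ is diagonal. We set
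\[
r_j^{ii'}=\corr(e^i_j,e^{i'}_j),\qquad C^{ii'}=\E[x^i(x^{i'})^\top].
\]
Diagonality for $i\neq i'$ is implicit in \citet{heurtebise2025}, whose proofs treat the vectors $(e^1_j,\dots,e^m_j)$ of different variables as independent (their Appendices B.1, C.2 and D.3.1). Without it, Gaussian data could be fitted in any ordering.

\paragraph{Identifiability}
Given a LiMVAM, we call a quantity \emph{identifiable} if it has the same value in every LiMVAM with the same joint distribution of the views. It is \emph{identifiable from SOS} if equality of all the $C^{ii'}$ is enough. The competing model is not required to satisfy any diversity or faithfulness assumption.

\section{Identifiability by SOS and cross-view regression}

\subsection{Ancestors from regression coefficients}

Each $C^{ii}=A^i\Omega^{ii}(A^i)^\top$ is positive definite. The least-squares regression of view $i$ on view $i'$ therefore has the coefficient matrix
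\[
N^{ii'}=C^{ii'}(C^{i'i'})^{-1}.
\]

\begin{proposition}[Cross-view regression]\label{prop:regression}
We have $N^{ii'}_{kj}=0$ unless $j\preceq k$. If $j\to k$ is a covering edge, with standardized weights $b_i=B^i_{kj}\,\sigma^i_j/\sigma^i_k$, then
\begin{equation}\label{eq:coefficient}
N^{ii'}_{kj}=\frac{\sigma^i_k}{\sigma^{i'}_j}\,\big(r_j^{ii'}b_i-r_k^{ii'}b_{i'}\big).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:regression}. We call a covering edge \emph{visible} if
\[
r_j^{ii'}b_i\neq r_k^{ii'}b_{i'}\qquad\text{for some views } i\neq i'.
\]
A visible edge leaves a non-zero entry in an observable matrix. Any model that fits the covariances must then make $j$ an ancestor of $k$.

\subsection{General identifiability}

We first recall Assumptions 2 and 3 of \citet{heurtebise2025}, with their content unchanged.

\begin{assumption}[Correlation and diversity]\label{ass:diversity}
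Every edge $j\to k$ of $\cG$ admits a pair of views $i\neq i'$ for which
a) at least one of $\corr(x^i_j,x^i_k)$ and $\corr(x^{i'}_j,x^{i'}_k)$ is non-zero, and
b) $|r_j^{ii'}|\neq|r_k^{ii'}|$.
\end{assumption}

\begin{assumption}[Total ordering]\label{ass:total}
Any two distinct variables are comparable under $\prec$.
\end{assumption}

Their theorem asserts that Assumption~\ref{ass:diversity} makes $\prec$ and the $B^i$ identifiable, and that adding Assumption~\ref{ass:total} makes $P$ identifiable. We prove the following exact form of it.

\begin{theorem}[Identifiability of the ordering and of the matrices $B^i$]\label{thm:main}
Let the data follow the LiMVAM in Eq.~\ref{eq:model}.
\begin{enumerate}
\item[(i)] If every covering edge is visible, then $\prec$ and $B^1,\dots,B^m$ are identifiable from SOS. Under Assumption~\ref{ass:total}, so is $P$.
\item[(ii)] Under Assumption~\ref{ass:diversity}, a covering edge $j\to k$ can fail to be visible only if both of the following occur:
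\begin{enumerate}
\item[(E1)] the edge is absent from both views of every pair that satisfies b);
\item[(E2)] $r_j^{ii'}=r_k^{ii'}=0$ whenever the edge is present in view $i$ and absent from view $i'$.
\end{enumerate}
\item[(iii)] If some covering edge is not visible, then neither $\prec$ nor $(B^1,\dots,B^m)$ is identifiable from SOS.
\end{enumerate}
\end{theorem}

Claims (i) and (ii) are proved in Appendix~\ref{app:main}, and the converse (iii) in Appendix~\ref{app:converse}. The exception in (ii) is narrow. By (E1), the correlation in a) must come entirely from common ancestors. By (E2), the views must fall into two groups across which both disturbances have exactly zero correlation. Ruling out either one gives the next result, as we check in Appendix~\ref{app:corollary}.

\begin{corollary}[The theorem of Heurtebise et al., corrected]\label{cor:main}
Suppose that Assumption~\ref{ass:diversity} holds with the correlations in a) replaced by partial correlations given the ancestors of $k$ other than $j$, in the same view. Then $\prec$ and the $B^i$ are identifiable from SOS, and under Assumption~\ref{ass:total} so is $P$. The same conclusions follow from Assumption~\ref{ass:diversity} as written in each of these cases:
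\begin{enumerate}
\item all views have the same edges;
\item for each $j$, the pairs $\{i,i'\}$ with $r_j^{ii'}\neq0$ form a connected graph on the views;
\item $m=2$ or $p=2$.
\end{enumerate}
\end{corollary}

\subsection{A counterexample to the uncorrected statement}

The exception does occur, even if the competing model is also required to satisfy both assumptions.

\begin{proposition}[Assumption~\ref{ass:diversity} alone is not sufficient]\label{prop:counter}
For $m=p=3$, there are two Gaussian LiMVAMs that satisfy Assumptions~\ref{ass:diversity} and~\ref{ass:total}, have the same distribution, and have different orderings.
\end{proposition}

\begin{proof}
Take nine jointly Gaussian standard variables $w^i,u^i,v^i$, $i=1,2,3$, whose only non-zero correlations are
\[
\corr(w^i,w^{i'})=\tfrac14\ \ (i\neq i'),\quad \corr(u^1,u^2)=\tfrac12,\quad \corr(v^1,v^2)=\tfrac34,\quad \corr(u^3,v^3)=\tfrac12.
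\]
Set $x^i=(w^i,\ w^i+u^i,\ w^i+v^i)^\top$. In views 1 and 2, both models have the edges $1\to2$ and $1\to3$ with weight one, and the disturbances $(w^i,u^i,v^i)$. In view 3, both have $x^3_1=w^3$, followed by
\begin{align*}
\text{first model:}\quad & x^3_2=x^3_1+u^3, & x^3_3&=\tfrac12x^3_1+\tfrac12x^3_2+\big(v^3-\tfrac12u^3\big),\\
\text{second model:}\quad & x^3_3=x^3_1+v^3, & x^3_2&=\tfrac12x^3_1+\tfrac12x^3_3+\big(u^3-\tfrac12v^3\big).
\end{align*}
In each model the three vectors $(e^1_j,e^2_j,e^3_j)$ are jointly Gaussian and mutually uncorrelated, hence independent. The orderings are $1\prec2\prec3$ and $1\prec3\prec2$. In both models, the pair of views $(1,2)$ satisfies Assumption~\ref{ass:diversity} for every edge: any two distinct entries of $x^1$ have covariance one, and $r_j^{12}=j/4$.
\end{proof}

The example locates the gap in the original argument. Its recursive step \citep[Appendix D.3.2]{heurtebise2025} preserves the form of the model, but not condition a). Once $x_1$ is regressed out above, the two remaining variables are uncorrelated in views 1 and 2, which form the only pair satisfying b) for them.

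\section{Identifiability with non-Gaussian or shared disturbances}

This section is not needed for Theorem~\ref{thm:main}. It treats the models that covariances do not identify.

\begin{theorem}[Identifiability from the distribution]\label{thm:law}
The matrices $B^1,\dots,B^m$ are identifiable if and only if every covering edge $j\to k$ is visible or is present in a view $i$ in which $e^i_j$ or $e^i_k$ is non-Gaussian. The same criterion holds for $\prec$ and, under Assumption~\ref{ass:total}, for $P$.
\end{theorem}

It applies to the second model of \citet{heurtebise2025}, defined by their Assumptions 4 and~5.

\begin{assumption}[Shared disturbances with diverse noise]\label{ass:shared}
We have $e^i=D^is+n^i$, where $D^i$ is diagonal and positive, $n^i\sim\mathcal N(0,\Sigma^i)$ with $\Sigma^i$ diagonal, the $s_j$ have unit variance, and $s_1,\dots,s_p,n^1,\dots,n^m$ are independent. If $s_j$ and $s_k$ are both Gaussian, with $j\neq k$, then $m\geq3$ and $\Sigma^i_{jj}/(D^i_{jj})^2\neq\Sigma^i_{kk}/(D^i_{kk})^2$ for some $i$.
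\end{assumption}

\begin{corollary}[Shared disturbances]\label{cor:shared}
Under Assumption~\ref{ass:shared}, the $B^i$ are identifiable, and under Assumption~\ref{ass:total} so is $P$. If $m\geq3$, or if $m=2$ and no $s_j$ is Gaussian, the distribution also determines the $D^i$ and $\Sigma^i$.
\end{corollary}

Both results are proved in Appendix~\ref{app:law}. Theorem~4 of \citet{heurtebise2025} omits the restriction in the last sentence, but it is needed. With one view, part of the noise can be moved into $s$. With two views and a Gaussian $s_j$, the distribution fixes only $D^1_{jj}D^2_{jj}$ and the variances of $e^1_j$ and $e^2_j$.

\section{Discussion and related work}

\paragraph{Comparison with the original proof}
\citet{heurtebise2025} first establish the sign of a bivariate criterion (their Appendix B or C) and analyze its vanishing in four cases (B.6). They then detect a root by considering four relations between two variables (D.3.1), adapt the residual lemma of \citet{shimizu2011} in order to recurse (D.3.2), and invoke the consistency of feasible generalized least squares (D.3.3). We know of no other proof. Proposition~\ref{prop:regression} replaces the criterion, the root detection and the recursion, since regressing on a whole view already adjusts for common ancestors. Their argument is also meant to establish the consistency of two algorithms, which we do not study.

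\paragraph{Related work}
For two variables, visibility is a reparametrization of the condition found by \citet[Appendices B.6 and C.2]{heurtebise2025}. The closest technique is the \textit{ancestor regression} of \citet{schultheiss2023}. Within a single view, they regress a nonlinear function of one variable on all variables, show that non-ancestors get zero coefficients, and close the resulting relation transitively. The first claim of Proposition~\ref{prop:regression} is their computation, with a second view in place of the nonlinear function. What we add is the formula on covering edges, which remains informative for Gaussian data, and the fact that it decides identifiability.

Multiplying one covariance matrix by the inverse of another is classical in canonical correlation analysis \citep{hotelling1936} and in source separation \citep{molgedey1994}. For unconstrained mixing matrices, \citet{anderson2014} characterize multi-view identifiability. Their obstruction involves Gaussian sources on a subset of views that is decoupled from the rest, much as in (E2). \citet{richard2021} treat shared sources, and the original proof for shared disturbances rests on their theorem. \citet{ouyang2026} identify a linear SEM from covariances under known interventions, by a tensor decomposition.

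Recovering the weights by regression once an ordering is known is standard \citep{shimizu2011}. Our converse is an edge reversal in the spirit of \citet{chickering1995}, although his \emph{covered} edges differ from our covering edges. That one non-Gaussian endpoint can orient an edge is known in the single-view case \citep{hoyer2008}.

\section{Conclusion}

A LiMVAM is identifiable from covariances exactly when each covering edge leaves a non-zero coefficient in the regression of some view on another. The partial ordering is then the transitive closure of the non-zero off-diagonal coefficients, and least squares gives the weights.

\appendix
\section*{Appendix}

Appendix~\ref{app:main} contains the whole proof of identifiability from SOS. Appendix~\ref{app:converse} proves the converse, and Appendix~\ref{app:law} treats non-Gaussian and shared disturbances.

\section{Identifiability of LiMVAM}\label{app:main}

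\subsection{Proof of Proposition~\ref{prop:regression}}\label{app:regression}

Since $C^{ii'}=A^i\Omega^{ii'}(A^{i'})^\top$, the transposed factors cancel in $N^{ii'}$, leaving
\[
N^{ii'}=A^i\Lambda\,(I-B^{i'}),\qquad \Lambda=\Omega^{ii'}(\Omega^{i'i'})^{-1}=\mathrm{diag}\big(r_l^{ii'}\sigma^i_l/\sigma^{i'}_l\big).
\]
For any diagonal $\Lambda$, the $(k,j)$ entry of this product is $\sum_l A^i_{kl}\Lambda_{ll}(I-B^{i'})_{lj}$. By Eq.~\ref{eq:paths}, only the terms with $j\preceq l\preceq k$ contribute. For a covering edge these are $l=j$ and $l=k$, so
\begin{equation}\label{eq:entry}
\big[A^i\Lambda\,(I-B^{i'})\big]_{kj}=
\begin{cases}
0 & \text{if } j\not\preceq k,\\
B^i_{kj}\Lambda_{jj}-\Lambda_{kk}B^{i'}_{kj} & \text{if } j\to k \text{ is covering.}
\end{cases}
\end{equation}
Inserting the entries of $\Lambda$ gives Eq.~\ref{eq:coefficient}. \qed

\subsection{Proof of Theorem~\ref{thm:main} (first claim)}\label{app:unique}

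Consider a second LiMVAM with the same covariances, and thus the same $N^{ii'}$. We mark its parameters with a tilde. Each covering edge $j\to k$ of the first model is visible, so some $N^{ii'}_{kj}$ is non-zero. Proposition~\ref{prop:regression}, applied to the second model, shows that $j$ is an ancestor of $k$ there too. Since covering edges generate $\prec$, any causal ordering of the second model is a causal ordering of the first.

Fix such an ordering. In either model, the predecessors of $x^i_k$ are combinations of earlier disturbances, so they are uncorrelated with the disturbance of $x^i_k$. The $k$-th rows of $B^i$ and $\tilde B^i$ therefore both consist of the least-squares coefficients of $x^i_k$ on its predecessors. These are determined by the positive definite matrix $C^{ii}$. Hence $\tilde B^i=B^i$ for all $i$, and the graphs and partial orderings agree. Under Assumption~\ref{ass:total} the only causal ordering is $\prec$ itself, which determines $P$. \qed

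\subsection{Proof of Theorem~\ref{thm:main} (second claim)}\label{app:diversity}

Suppose that the covering edge $j\to k$ is not visible. Take any two views $i\neq i'$, and drop the superscripts of $r_j$ and $r_k$, which are symmetric in $i,i'$. The pairs $(i,i')$ and $(i',i)$ give
\[
r_jb_i=r_kb_{i'},\qquad r_jb_{i'}=r_kb_i.
\]
It follows that $(r_j^2-r_k^2)\,b_i=(r_j^2-r_k^2)\,b_{i'}=0$. If the pair satisfies b), then $b_i=b_{i'}=0$, which is (E1). If $b_i\neq0=b_{i'}$, the two equations give $r_j=r_k=0$, which is (E2). \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:corollary}

It suffices to exclude (E1) or (E2) for each covering edge $j\to k$. Let $U$ be the set of ancestors of $k$ other than $j$. It contains the parents of $j$ and the other parents of $k$. Because the edge is covering, it also contains the parents of its own members. Writing $\equiv$ for equality up to a linear combination of the $x^i_l$ with $l\in U$, we have
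\begin{equation}\label{eq:residuals}
x^i_j\equiv e^i_j,\qquad x^i_k\equiv e^i_k+B^i_{kj}e^i_j.
\end{equation}
Those $x^i_l$ involve only disturbances indexed by $U$, so the right-hand sides are the regression residuals. Their covariance is $B^i_{kj}(\sigma^i_j)^2$. The partial-correlation form of a) thus says that the edge is present in view $i$ or $i'$, which excludes (E1). If $p=2$, then $U$ is empty and the two forms of a) coincide.

If all views have the same edges, or if $m=2$, then (E1) would make the edge absent from every view. In case 2, (E1) would make it absent from some views and present in others. Some $r_j^{ii'}\neq0$ links these two groups, contrary to (E2). \qed

\section{Necessity of visibility}\label{app:converse}

We prove the third claim of Theorem~\ref{thm:main} by reversing a covering edge $j\to k$ that is not visible. With $z^i_l=e^i_l/\sigma^i_l$ and $c_i=\sigma^i_jb_i/\big(\sigma^i_k(1+b_i^2)\big)$, define
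\[
\tilde e^i_k=e^i_k+B^i_{kj}e^i_j=\sigma^i_k\,(z^i_k+b_iz^i_j),\qquad
\tilde e^i_j=e^i_j-c_i\tilde e^i_k=\frac{\sigma^i_j}{1+b_i^2}\,(z^i_j-b_iz^i_k).
\]
By Eq.~\ref{eq:residuals}, $x^i_k\equiv\tilde e^i_k$ and $x^i_j\equiv c_ix^i_k+\tilde e^i_j$. Use these as the structural equations of $k$ and $j$, and keep all the others. The new system is acyclic: list $U$, then $k$, then $j$, then the remaining variables, following an old causal ordering within the first and last groups. It contains the edge $k\to j$, since some $c_i$ is non-zero.

The two new disturbances have positive variances and are uncorrelated with those of all other variables. For all $i,i'$, including $i=i'$,
\[
\E\big[(z^i_k+b_iz^i_j)(z^{i'}_j-b_{i'}z^{i'}_k)\big]=r_j^{ii'}b_i-r_k^{ii'}b_{i'}=0.
\]
All the new matrices $\tilde\Omega^{ii'}$ are thus diagonal. Driving the new system with jointly Gaussian disturbances having these covariances gives a LiMVAM with the same $C^{ii'}$ in which $k$ precedes $j$. \qed

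\section{Non-Gaussian and shared disturbances}\label{app:law}

\subsection{Proof of Theorem~\ref{thm:law}}

We use the Darmois--Skitovich theorem \citep[Theorem 3.1.1]{kagan1973}: if $z_1,\dots,z_p$ are independent, and $\sum_l\alpha_lz_l$ is independent of $\sum_l\beta_lz_l$, then $z_l$ is Gaussian whenever $\alpha_l\beta_l\neq0$.

\paragraph{Sufficiency}
Consider a second LiMVAM with the same distribution. By the argument of Appendix~\ref{app:unique}, it is enough to show that $j$ is an ancestor of $k$ in that model for each covering edge $j\to k$ of the first. Visible edges were treated there. For any other, fix a view in which the edge is present and $e_l$ is non-Gaussian for some $l\in\{j,k\}$, and drop the view index.

Let $S$ and $\tilde S$ be the diagonal matrices of standard deviations of the disturbances, and put $Q=(\tilde A\tilde S)^{-1}AS$. Both $z=S^{-1}e$ and $Qz$, which is distributed as $\tilde S^{-1}\tilde e$, have independent entries of unit variance. So $Q$ is orthogonal, and by Darmois--Skitovich its $l$-th column has a single non-zero entry, say in row $l'$. If $E_l$ denotes the projection on coordinate $l$, then $QE_lQ^{-1}=E_{l'}$. Since diagonal matrices commute, this reads
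\[
AE_l\,(I-B)=\tilde AE_{l'}\,(I-\tilde B).
\]
By Eq.~\ref{eq:entry}, the $(k,j)$ entry on the left is $\pm B_{kj}\neq0$. By Eq.~\ref{eq:entry} for the second model, $j$ is an ancestor of $k$ in that model.

\paragraph{Necessity}
Suppose that a covering edge $j\to k$ is not visible, and that $e^i_j$ and $e^i_k$ are Gaussian in every view where it is present. Reverse it as in Appendix~\ref{app:converse}, but keep the disturbances $\tilde e^i$ themselves. Where $b_i=0$ they are unchanged. Where $b_i\neq0$, the pair $(\tilde e^i_j,\tilde e^i_k)$ is jointly Gaussian, uncorrelated, and independent of the other disturbances of that view. The same data therefore follow a LiMVAM in which $k$ precedes $j$. \qed

\subsection{Proof of Corollary~\ref{cor:shared}}

Let $j\to k$ be a covering edge. A non-Gaussian variable stays non-Gaussian when independent Gaussian noise is added, as one sees by dividing characteristic functions. So if $s_j$ or $s_k$ is non-Gaussian, the edge meets the condition of Theorem~\ref{thm:law}.

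Otherwise $m\geq3$. With $a^i_l=\big(1+\Sigma^i_{ll}/(D^i_{ll})^2\big)^{-1/2}$, we have, for distinct views $i,i',i''$,
\[
r_l^{ii'}=a^i_la^{i'}_l>0,\qquad (a^i_l)^2=r_l^{ii'}r_l^{ii''}/r_l^{i'i''}.
\]
Since $a^i_j\neq a^i_k$ for some $i$, some pair of views satisfies b). Appendix~\ref{app:diversity} does not use a), so if the edge were not visible, (E1) and (E2) would force a zero correlation. The edge is therefore visible, and Theorem~\ref{thm:law} applies.

The joint distribution of the $e^i=(I-B^i)x^i$ is now determined. If $m\geq3$, then $(D^i)^2=\Omega^{ii'}\Omega^{ii''}(\Omega^{i'i''})^{-1}$. If $m=2$ and $s_j$ is non-Gaussian, then $D^1_{jj}D^2_{jj}=\Omega^{12}_{jj}$, and $D^1_{jj}/D^2_{jj}$ is the only $t$ for which $e^1_j-te^2_j$ is Gaussian or constant. In both cases the $D^i$ are determined, and $\Sigma^i=\Omega^{ii}-(D^i)^2$. \qed

\end{document}
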